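\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\real{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\one{\mathbf{1}}
\def\D{\mathcal{D}}
\def\A{\mathcal{A}}
\def\muh{\widehat{\mu}}
\def\ch{\widehat{c}}
\def\rhoh{\widehat{\rho}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Greedy Algorithm for Multiple Sparse Classification and Regression without Margin or Design Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a greedy algorithm that jointly learns sparse halfspaces, or sparse generalized linear models, that share $k$ out of $p$ features. The distribution of the features is \emph{arbitrary}, and so are the scales of the shared coefficients. In place of a restricted eigenvalue, margin or norm condition, we ask that the tasks be diverse. It is enough that each shared coefficient vary across tasks as an independent centered Gaussian, with an arbitrary variance of its own.

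The algorithm runs in polynomial time and reaches error $\epsilon$ from $\mathrm{poly}(k/\epsilon)$ tasks with $\mathrm{poly}(k/\epsilon)\log p$ samples each. Further halfspaces can then be learned at the optimal rate $k/n$ of an oracle that knows the support. For a single task, learning from $\mathrm{poly}(k,\log p)$ samples in polynomial time is a long-standing open problem even for decision lists, and the known multi-task bounds for such lists are exponential in $k$. Our guarantee extends to ``dirty'' models, in which every task also has non-shared features and an unknown link function.
\end{abstract}

\section{Introduction}
We study {\bf multiple sparse regression with nonlinear responses}. There are $r$ tasks. For each task $j$ we observe $n$ examples $(x,y^{(j)})$, drawn independently within and across tasks. The feature vector $x=(x_0,\ldots,x_p)$ has $x_0\equiv1$ and comes from an unknown distribution $\D$. The response lies in $[-1,1]$ and has conditional mean
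\begin{equation}\label{eq:model}
m_j(x)=f_j\big(\ip{\beta^{*(j)}}{x}+\nu_j(x)\big),\qquad j=1,\ldots,r.
\end{equation}
The vectors $\beta^{*(j)}$ are supported on a common unknown set $\Omega^*$ of $k$ {\em shared} features. The function $\nu_j$ is the {\em non-shared} part of task $j$, and $f_j$ is a nondecreasing link. Taking $f_j=\sgn$ and $\nu_j=0$ gives sparse halfspaces, and $f_j(t)=\tanh(t/2)$ gives logistic regression. We want to predict accurately, in polynomial time, from a number of samples that is polynomial in $k$ and logarithmic in $p$.

Jalali and Sanghavi \cite{JS} asked how much is gained by learning such tasks {\bf jointly}. For linear responses they analyzed a greedy method that adds both rows and single entries to the coefficient matrix, under a restricted eigenvalue condition. Their application, handwritten digit recognition, is a classification problem with correlated features, which that theory does not cover.

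For classification under an arbitrary $\D$, the obstacle is computational. Searching over all supports learns a $k$-sparse halfspace to constant error from $O(k\log p)$ samples, in time about $p^k$. Linear programming is fast, but its guarantee needs about $p$ samples. Methods based on the $\ell_1$ norm need a margin, which can be exponentially small in $k$ even for Boolean features. Whether one can have both polynomial time and $\mathrm{poly}(k,\log p)$ samples is the problem of {\bf attribute-efficient learning}. Blum \cite{Blum} and Valiant \cite{Valiant} posed it for decision lists, a special class of halfspaces, and to our knowledge it is open.

{\bf Our Contribution:} We show that this obstacle disappears when diverse tasks are learned jointly. Theorem~\ref{thr:half} learns sparse halfspaces under every distribution, with no margin assumption. Corollary~\ref{cor} covers decision lists and gives the oracle rate for new tasks. Theorem~\ref{thr:dirty} treats the full model \eqref{eq:model}, where only the non-shared part needs a norm bound.

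The idea is to average over tasks at a fixed example. The tasks' normalized coefficient vectors, weighted by their labels at $x$, average to a vector {\em parallel} to the rescaled shared features of $x$. The learner cannot form this average. However, being parallel is a family of conditions that are linear in the labels and involve only {\em two} features each. We let the greedy step multiply two-feature tests by the predictions of other tasks. It then stops only when its predictions obey the same conditions, and we show that this forces them to be correct.

We do not solve the single-task problem. Our tasks must have a common feature distribution and common coefficient scales, our predictors are not themselves halfspaces, and the polynomials in our bounds have large degree.

\subsection{Related Work}

{\bf Convex optimization approaches:} The fast rates and support recovery guarantees for group penalties \cite{LPTG,OWJ} and for the dirty model \cite{JRSR} assume restricted eigenvalue or incoherence conditions. For linear responses, Chandrasekaran, Meka and Stavropoulos \cite{CMS} handle arbitrary designs when the support is random. Our support is worst-case and our responses are nonlinear.

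{\bf Greedy methods:} Forward-backward algorithms \cite{Zhang,JJR,JS} are analyzed under restricted strong convexity. Without it, the standard bounds are polynomial in the $\ell_1$ norm of the coefficients \cite{SSZ}. For worst-case least squares, the dependence of the output sparsity on the condition number cannot be removed, under a small-set expansion hypothesis \cite{LMW}.

{\bf Attribute-efficient learning:} Winnow \cite{Littlestone} learns length-$k$ decision lists from $2^{O(k)}\log p$ samples. Klivans and Servedio \cite{KS} use $2^{\tilde O(k^{1/3})}\log p$ samples and time $p^{\tilde O(k^{1/3})}$; see \cite{STT} for further trade-offs and \cite{LS} for special distributions. The work closest to ours is by Bairaktari, Blanc, Tan, Ullman and Zakynthinou \cite{BBTUZ}. Their simultaneous boosting learns halfspaces with shared features and margin $\gamma$ from $\mathrm{poly}(k/\gamma)$ samples per task. They allow worst-case coefficients and task-specific distributions, which we do not. But a decision list with random outputs typically alternates $\Omega(k)$ times, so its margin on the cube is $2^{-\Omega(k)}$ \cite{Beigel}. On such lists their bound is exponential and ours is polynomial.

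{\bf Tools we borrow:} Our clipped updates and their convergence proof follow \cite{TTV,HKRR}. Our stopping rule is a form of low-degree multicalibration \cite{GKSZ}, and the Pythagorean step in Lemma~\ref{lem:parallel} is a version of the second-moment comparison there. The last step of Theorem~\ref{thr:half} is the Chow parameter argument \cite{DDFS}, with the roles of examples and coefficients exchanged. Unknown links are treated as in \cite{KalaiSastry,GGKS}. We also use Stein's identity \cite{Stein} and the leave-one-out bound of \cite{VC}.

\section{Our Algorithm}
The algorithm maintains predictors $h_1,\ldots,h_r$ with values in $[-1,1]$, and we set $h_0\equiv1$. It builds them from the following objects.
\begin{enumerate}
\item A {\em statistic} is either a ratio of two features $x_l/x_i$, defined as $-\infty$ when $x_i=0$, or a current prediction $h_j(x)$. Since $x_0\equiv1$, every feature is a statistic.
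\item A {\em gate} is the indicator that a statistic lies in an open or closed upper half-line of $[-\infty,\infty)$. The constant $1$ is a gate. Gates on ratios are called {\em feature gates}.
\item An {\em atom} is a product $\tau=G\,G'\,h_{j'}h_{j''}$, where $G,G'$ are gates and $0\le j',j''\le r$.
\end{enumerate}
The set of feature gates does not change when the features are multiplied by positive constants, so the algorithm need not know their scales. The set of atoms changes as the predictors do. This is how tasks help each other.

In each round, every task adds to its predictor an atom correlated with its residual. In {\bf row mode} all tasks must use the same atom. In {\bf singleton mode} each task picks its own. These are the analogues of the two classes of objects in \cite{JS}. We have no backward step, because the support is not identifiable under an arbitrary $\D$.

\begin{algorithm}[h]
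\caption{Greedy Learning with Shared Predictions}
\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $n$ examples per task, stopping threshold $\delta\in(0,1/2]$, mode
\STATE {\bf Initialize:} $h_1=\cdots=h_r=0$ and $T=\lfloor4/\delta^2\rfloor+1$. Split the examples of each task into $T$ batches of size $n_0=\lfloor n/T\rfloor$.
\FOR{$t=1,\ldots,T$}
\STATE Let $\rhoh_j(\tau)$ be the mean of $\tau(x)(y^{(j)}-h_j(x))$ over batch $t$ of task $j$.
\STATE Find atoms $\tau_1,\ldots,\tau_r$, all equal in row mode, that maximize the reward
\[
\frac1r\sum_{j=1}^r\rhoh_j(\tau_j)^2 .
\]
\STATE {\bf If} the reward is at most $\delta^2$ {\bf then} stop and output $h_1,\ldots,h_r$.
\STATE For all $j$ simultaneously, replace $h_j$ by $h_j+\rhoh_j(\tau_j)\tau_j$, clipped to $[-1,1]$ and rounded toward zero to a multiple of $\delta^2/16$.
\ENDFOR
\STATE Output $h_1,\ldots,h_r$.
\end{algorithmic}
\end{algorithm}

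{\bf Convergence:} Each update lowers the squared loss by at least $\delta^2/4$, with high probability (Lemma~\ref{lem:stop}). An atom is specified by one of at most $((p+1)^2+r)^2(r+1)^2$ index tuples and by two half-lines. On the current batches, each half-line has at most $rn_0+1$ distinct behaviors. The maximization can therefore be done by enumeration, and the running time is polynomial in $1/\delta$ and the input size.

\section{Performance Guarantees}
We write $\E_x$ for the expectation over a fresh $x\sim\D$ with everything else fixed, and $\E$ for the expectation over all randomness. Unmarked norms are Euclidean, and $C$ denotes sufficiently large absolute constants.

{\bf Task diversity:} We assume that
\[
\beta^{*(j)}_i=a_i\,g^{(j)}_i\qquad(i\in\Omega^*).
\]
The scales $a_i>0$ are arbitrary and unknown. The vectors $g^{(1)},\ldots,g^{(r)}\in\real^k$ are random and independent. We say that $DIV(\Lambda)$ holds, for $\Lambda\ge1$, if each $g^{(j)}$ has a positive $C^1$ density $\pi_j$ such that
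\begin{itemize}
\item[(i)] $\E\|g^{(j)}\|^2\le\Lambda^2$ and $\E\|\nabla\log\pi_j(g^{(j)})\|^2\le\Lambda^2$;
\item[(ii)] for every unit vector $v$, the density of $\ip{g^{(j)}}{v}$ is at most $\Lambda$ everywhere and at least $1/\Lambda$ on $[-1,1]$.
\end{itemize}
The law $\mathcal N(0,I_k)$ satisfies this with $\Lambda=\max(\sqrt k,5)$. In general the coordinates may be correlated and need not be centered.

{\bf Links and non-shared parts:} We say that the model has {\em width} $R\ge1$ if the following holds. Each $f_j:\real\to[-1,1]$ is nondecreasing and $1$-Lipschitz, with $f_j(\pm R)=\pm1$. Each $\nu_j$ is, almost surely under $\D$, a signed mixture of feature gates of total mass at most $R$. In particular $|\nu_j|\le R$. For example, a linear function $\ip{w}{x}$ of features that take values in $[-1,1]$ has mass at most $3\|w\|_1$. The $f_j$ and $\nu_j$ are unknown. Like $\D$, $\Omega^*$ and the scales, they do not depend on the $g^{(j)}$.

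\begin{theorem}[Halfspaces]\label{thr:half}
Let $\D$ be any distribution with $x_{\Omega^*}\ne0$ almost surely. Let $g^{(j)}\sim\mathcal N(0,I_k)$ and $y^{(j)}=\sgn\ip{\beta^{*(j)}}{x}$. Given $\epsilon\in(0,1)$, run Algorithm~\ref{alg} in row mode with $\delta=2^{-16}\epsilon^4/k^3$. If
\[
r\ge\frac1\delta\qquad\text{and}\qquad n\ge\frac{C}{\delta^4}\Big(1+\frac{\log p}{r}\Big),
\]
then
\[
\frac1r\sum_j\P\big(\sgn h_j(x)\ne y^{(j)}\big)\le\frac1r\sum_j\E\big|h_j(x)-y^{(j)}\big|\le\epsilon .
\]
\end{theorem}

\begin{theorem}[Dirty model]\label{thr:dirty}
Let $\D$ be any distribution. Suppose that $DIV(\Lambda)$ holds and the model has width $R$. Given $\epsilon\in(0,1)$, run Algorithm~\ref{alg} in singleton mode with $\delta=(2k\Lambda R/\epsilon)^{-C}$. If $r\ge1/\delta$ and $n\ge C\delta^{-4}\log(pr/\delta)$, then
\[
\frac1r\sum_j\E\big(h_j(x)-m_j(x)\big)^2\le\epsilon .
\]
This remains true if the responses have conditional means $\bar m_j$ that only satisfy $\frac1r\sum_j\E(\bar m_j(x)-m_j(x))^2\le\delta^2$.
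\end{theorem}

{\bf Remark 1.} Random coefficients give a margin relative to the quantity $(\sum_{i\in\Omega^*}a_i^2x_i^2)^{1/2}$. That quantity depends on the unknown support and scales, and it can vary without bound from one example to the next. So this is not a margin that $\ell_1$ methods can use.

{\bf Remark 2.} In Theorem~\ref{thr:half}, once $r\ge\log p$ as well, the number of samples per task does not depend on $p$. The predictors together read at most $4T$ features.

{\bf Remark 3.} Suppose only an unknown set $J$ of tasks follows the model, with $|J|\ge\max(\kappa r,1/\delta)$, and the others have arbitrary bounded responses. Both theorems hold for the average over $J$ if we run the algorithm with threshold $\sqrt\kappa\,\delta$ and the corresponding sample size. Indeed, the stationarity in Lemma~\ref{lem:stop} restricts to $J$, and the rest of each proof uses only tasks in $J$. In particular, the tasks may form several unknown groups, each with its own support and scales.

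{\bf Remark 4.} The lower bound in (ii) says that the tasks can disagree on every example. Replacing it by small relative perturbations of one vector would solve the single-task problem: a decision list written with weights $\pm5^{-i}$ does not change when each weight is multiplied by a factor in $[1/2,3/2]$.

\begin{corollary}\label{cor}
The following hold in polynomial time.
\begin{itemize}
\item[(C1)] {\bf Decision lists.} Fix any distribution on $\{0,1\}^p$ and any sequence of $k-1$ distinct literals followed by a default rule. Let each task assign independent uniform outputs in $\{\pm1\}$ to the $k$ rules. Then the conclusion of Theorem~\ref{thr:half} holds, with the algorithm run on the features and their negations.
\item[(C2)] {\bf Oracle rate for new tasks.} Let $n'\ge k$, and apply Theorem~\ref{thr:half} with $\epsilon=(n'+1)^{-7}/80$. Then a new independent task from the same model can be learned from $n'$ examples with error probability at most
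\[
\frac{k+1}{n'+1}.
\]
In the setting of (C1), the same holds for every fixed assignment of outputs to the new task.
\item[(C3)] {\bf Logistic regression.} Suppose $DIV(\Lambda)$ holds and $y^{(j)}\in\{\pm1\}$ follows a logistic model with coefficients $\beta^{*(j)}+w^{(j)}$. Suppose that each $w^{(j)}$ is fixed, is supported on features with values in $[-1,1]$, and has $\|w^{(j)}\|_1\le L$, where $L\ge1$. Then $\mathrm{poly}(k\Lambda L/\epsilon)$ tasks with $\mathrm{poly}(k\Lambda L/\epsilon)\log p$ samples each suffice to estimate the label probabilities with mean squared error $\epsilon$.
\end{itemize}
\end{corollary}

For $k\ge2$, the rate in (C2) is optimal up to a constant even when $\Omega^*$ is known. To see this, let $x_{\Omega^*}$ equal each of $k-1$ basis vectors with probability $1/n'$, and the last basis vector otherwise. The label of an unseen point is a fair coin, so every learner errs with probability at least $(k-1)/(8n')$.

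\medskip
{\bf Notation for the proofs:} Index the shared features by $1,\ldots,k$, and let $b_1,\ldots,b_k$ be the standard basis of $\real^k$. Define
\[
u=u(x)=(a_ix_i)_{i\in\Omega^*},\qquad v=u/\|u\|,\qquad w_\perp=w-\ip{w}{v}v\quad(w\in\real^k),
\]
with $v=b_k$ if $u=0$. Let $s^{(j)}=-\nabla\log\pi_j(g^{(j)})$, which equals $g^{(j)}$ in the Gaussian case. With residuals $e_j=m_j-h_j$, put
\[
\mu=\frac1r\sum_js^{(j)}m_j,\qquad \muh=\frac1r\sum_js^{(j)}h_j,\qquad d=\mu-\muh=\frac1r\sum_js^{(j)}e_j .
\]
These are $\real^k$-valued functions of $x$, used only in the analysis. Also put
\[
\sigma_i^2=\frac1r\sum_j\big(s^{(j)}_i\big)^2,\qquad Q=\sum_i\sigma_i^2 .
\]

We call the residuals {\em row-stationary} or {\em singleton-stationary} at level $\theta$ if, respectively,
\[
\sup_\tau\frac1r\sum_j\big(\E_x[\tau e_j]\big)^2\le\theta^2\qquad\text{or}\qquad\frac1r\sum_j\sup_\tau\big(\E_x[\tau e_j]\big)^2\le\theta^2,
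\]
where $\tau$ ranges over the atoms. The second property implies the first.

Let $\|\Theta\|_\A$ be the infimum of the total mass of a signed mixture of atoms equal to $\Theta$. If $\phi$ has bounded variation, then $\phi$ applied to a statistic is a mixture of gates of mass at most $\sup|\phi|+\mathrm{TV}(\phi)$. (Write $\phi$ as a constant plus a difference of nondecreasing functions, and integrate their level sets.) Each $\muh_i$ is a mixture of predictions of mass at most $\sigma_i$. For a product of at most two factors of each kind, $\|\cdot\|_\A$ is at most the product of the masses. By Cauchy--Schwarz, row-stationarity gives
\begin{equation}\label{eq:row}
\big|\E_x[\Theta\,d_i]\big|\le\theta\,\sigma_i\,\|\Theta\|_\A .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thr:half}]
We use two lemmas, proved in Appendix~\ref{app:aux}.

\begin{lemma}[Stopping]\label{lem:stop}
Fix any response distributions on $[-1,1]$. Suppose that $n\ge C\delta^{-4}(1+\log(pr/\delta)/r)$ in row mode, or $n\ge C\delta^{-4}\log(pr/\delta)$ in singleton mode. Then, with probability at least $1-\delta$, the final residuals $\E[y^{(j)}\mid x]-h_j$ are stationary for that mode at level $2\delta$.
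\end{lemma}

\begin{lemma}[Predictions inherit parallelism]\label{lem:parallel}
If the residuals $e_j$ are row-stationary at level $\theta$, then
\[
\E_x\|\muh_\perp\|^2+\E_x\|d_\perp\|^2\le k\,\E_x\|\mu_\perp\|^2+12kQ\theta .
\]
\end{lemma}

Since $r\ge1/\delta$, the sample size of the theorem meets the requirement of Lemma~\ref{lem:stop}. Let $\mathcal S$ be the event of that lemma, and set $\theta=2\delta$.

Here $m_j=\sgn\ip{g^{(j)}}{v}$ and $|h_j|\le1$. Hence $e_j$ is zero or has the sign of $\ip{g^{(j)}}{v}$, and
\begin{equation}\label{eq:pos}
\ip{v}{d}=\frac1r\sum_j\big|\ip{g^{(j)}}{v}\big|\,|e_j|\ge0 .
\end{equation}
Let $\phi=(\sgn u_1,\ldots,\sgn u_k)$, with $\sgn0=0$. Using \eqref{eq:pos} and $\|v\|_1\ge1$,
\[
\ip{\phi}{d}=\|v\|_1\ip{v}{d}+\ip{\phi}{d_\perp}\ge\ip{v}{d}-\sqrt k\,\|d_\perp\| .
\]
Each $\|\phi_i\|_\A\le3$. On $\mathcal S$, inequality \eqref{eq:row} and Lemma~\ref{lem:parallel} therefore give
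\[
\E_x\ip{v}{d}\le3\theta\sqrt{kQ}+k\big(\E_x\|\mu_\perp\|^2+12Q\theta\big)^{1/2}.
\]
For fixed $x$, the centered Gaussian vector $g^{(j)}_\perp$ is independent of $m_j(x)$. So $\E\|\mu_\perp\|^2=(k-1)/r\le k\delta$. Also $\E Q=k$. Jensen's inequality yields
\[
\E\big[\one_{\mathcal S}\ip{v}{d}\big]\le6k\delta+5k^{3/2}\sqrt\delta\le11k^{3/2}\sqrt\delta=\frac{11\epsilon^2}{256}.
\]
Finally, for every $\gamma>0$,
\[
|e_j|\le2\cdot\one\big\{|\ip{g^{(j)}}{v}|\le\gamma\big\}+\gamma^{-1}\big|\ip{g^{(j)}}{v}\big|\,|e_j| ,
\]
and the indicator has expectation at most $\gamma$. Taking $\gamma=\epsilon/4$ and using \eqref{eq:pos},
\[
\frac1r\sum_j\E|e_j|\le2\P(\mathcal S^c)+\frac\epsilon2+\frac{11\epsilon}{64}\le\epsilon .
\]
A misclassified example has $|e_j|\ge1$, which gives the remaining inequality.
\end{proof}

Theorem~\ref{thr:dirty} needs a longer argument, because \eqref{eq:pos} fails for noisy responses. It is proved in Appendix~\ref{app:dirty}.

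\appendix
\section{Auxiliary Lemmas for Theorem~\ref{thr:half}}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
Fix a round and condition on the earlier batches. Let $\rho_j(\tau)$ be the mean of $\rhoh_j(\tau)$. For a fixed index tuple, let $Z_j$ be the supremum of $|\rhoh_j(\tau)-\rho_j(\tau)|$ over the two half-lines.

The function being averaged is a fixed function, bounded by $2$, times the indicator of a quadrant. Quadrants have VC dimension $2$. A class of VC dimension $D$ has Rademacher complexity $O(\sqrt{D/n_0})$ \cite[Ch.~8]{Vershynin}. Symmetrization and contraction thus give $\E Z_j=O(n_0^{-1/2})$. The bounded differences inequality gives $\P(Z_j>\E Z_j+t)\le e^{-n_0t^2/8}$. Hence $\E\exp(c_0n_0Z_j^2)\le2$ for an absolute constant $c_0>0$. The $Z_j$ are independent, so
\[
\P\big(c_0n_0Z_j^2>\log2+t\big)\le e^{-t},\qquad
\P\Big(c_0n_0\sum_jZ_j^2>r\log2+t\Big)\le e^{-t}.
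\]
Use the first bound in singleton mode and the second in row mode. Take a union bound over rounds, index tuples and tasks, with $t=O(\log(pr/\delta))$. With probability at least $1-\delta$, every admissible choice of atoms in every round satisfies
\begin{equation}\label{eq:dev}
\frac1r\sum_j\big(\rhoh_j(\tau_j)-\rho_j(\tau_j)\big)^2\le\frac{\delta^2}{16}.
\end{equation}

Assume \eqref{eq:dev}, and consider the population loss $\frac1r\sum_j\E(y^{(j)}-h_j(x))^2$ of the current predictors. Suppose that a round has reward $W^2>\delta^2$. Since $|\tau_j|\le1$, the additive update lowers the loss by at least
\[
\frac1r\sum_j\big(2\rhoh_j(\tau_j)\rho_j(\tau_j)-\rhoh_j(\tau_j)^2\big)\ge W^2-\frac{W\delta}2\ge\frac{\delta^2}2 .
\]
Clipping cannot raise the loss, and rounding raises it by at most $4\cdot\delta^2/16$. The loss starts at no more than $1$, so there are at most $4/\delta^2<T$ updates. Thus the algorithm stops in a round where every admissible choice has reward at most $\delta^2$. By \eqref{eq:dev} and the triangle inequality, its residuals are stationary at level $5\delta/4$.
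\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:parallel}]
For $i<l$, define a unit vector $\xi_{il}=\xi_{il}(x)$ by
\[
\xi_{il}=\frac{t\,b_i-b_l}{\sqrt{1+t^2}}\quad\text{with }t=\frac{u_l}{u_i}\text{ if }u_i\ne0,\qquad \xi_{il}=-b_i\quad\text{if }u_i=0 .
\]
The second case is the limit $t\to-\infty$ of the first, in agreement with our convention for ratios. In both cases $\ip{\xi_{il}}{v}=0$. Lagrange's identity gives, for every $w\in\real^k$,
\[
\|w_\perp\|^2=\sum_{i<l}(v_lw_i-v_iw_l)^2=\sum_{i<l}(v_i^2+v_l^2)\ip{\xi_{il}}{w}^2 .
\]
On the other hand, $\ip{\xi_{il}}{w}^2=\ip{\xi_{il}}{w_\perp}^2\le(w_\perp)_i^2+(w_\perp)_l^2$. Therefore
\begin{equation}\label{eq:lagrange}
\|w_\perp\|^2\le\sum_{i<l}\ip{\xi_{il}}{w}^2\le k\|w_\perp\|^2 .
\end{equation}

The entries of $\xi_{il}\xi_{il}^T$ in rows and columns $i,l$ are
\[
\frac{t^2}{1+t^2},\qquad\frac{-t}{1+t^2},\qquad\frac1{1+t^2},
\]
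and its other entries vanish. These three functions are bounded by $1$ and have total variation $2$. Also $t$ is a positive multiple of a ratio of two features. Each entry is thus a mixture of gates of mass at most $3$, {\em whatever the scales $a_i,a_l$ are}. Apply \eqref{eq:row} with $\Theta$ equal to an entry times $\muh_i$ or $\muh_l$. Summing the four terms,
\[
\big|\E_x\big[\ip{\xi_{il}}{\muh}\ip{\xi_{il}}{d}\big]\big|\le3\theta(\sigma_i+\sigma_l)^2\le6\theta(\sigma_i^2+\sigma_l^2).
\]
Since $\mu=\muh+d$, expanding the square gives
\[
\E_x\ip{\xi_{il}}{\muh}^2+\E_x\ip{\xi_{il}}{d}^2\le\E_x\ip{\xi_{il}}{\mu}^2+12\theta(\sigma_i^2+\sigma_l^2).
\]
Sum over $i<l$ and apply \eqref{eq:lagrange} to both sides.
\end{proof}

\section{Proof of Theorem~\ref{thr:dirty}}\label{app:dirty}
In this section $A\lesssim B$ means $A\le(2k\Lambda R/\epsilon)^{C'}B$, where $C'$ is an absolute constant that does not depend on the choice of $\delta$. Define
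\[
z_j=\ip{g^{(j)}}{u}+\nu_j,\qquad \ch=\ip{\muh}{v},\qquad \err=\frac1r\sum_je_j^2,\qquad I=\{x:\|u\|_\infty>2R\}.
\]
Set $\gamma=\delta^{1/4}$ and $\omega_j=f_j(z_j+\gamma\|u\|)-f_j(z_j-\gamma\|u\|)$.

The set $I$ is where the shared part is too large for a norm-based argument. We first show that the error on $I$ is small wherever $|\ch|$ is not small. We then show that $|\ch|$ is rarely small on $I$. Last, we treat the complement of $I$.

\begin{lemma}[Typical coefficients]\label{lem:typical}
There is a deterministic function $c(x)$, with $c\ge2/\Lambda$ on $I$, such that the following hold with probability at least $1-\epsilon/16$:
\begin{gather*}
\frac1r\sum_j\big(\|g^{(j)}\|^2+\|s^{(j)}\|^2\big)\lesssim1,\qquad \E_x\|\mu-cv\|^2\lesssim\delta,\\
\frac1r\sum_j\E_x\omega_j\lesssim\gamma,\qquad\frac1r\sum_j\E_x(\bar m_j-m_j)^2\lesssim\delta^2 .
\end{gather*}
\end{lemma}
\begin{proof}
Fix $x$ and let $F_j(t)=f_j(\|u\|t+\nu_j)$, so that $m_j=F_j(\ip{g^{(j)}}{v})$. The function $F_j$ is bounded and Lipschitz, and $\nabla\pi_j$ is integrable by (i). Integration by parts gives Stein's identity
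\[
\E\big[s^{(j)}m_j\mid x\big]=c_j\,v,\qquad c_j=\E\big[F_j'(\ip{g^{(j)}}{v})\mid x\big].
\]
For $x\in I$, the function $F_j$ rises from $-1$ to $1$ within $[-1,1]$. So $c_j\ge2/\Lambda$ by (ii). Put $c=\frac1r\sum_jc_j$. Independence gives $\E\|\mu-cv\|^2\le\Lambda^2/r\le\Lambda^2\delta$. The upper bound in (ii) gives
\[
\E[\omega_j\mid x]\le\Lambda\int\big(F_j(t+\gamma)-F_j(t-\gamma)\big)\,dt\le4\Lambda\gamma .
\]
The other two quantities have means at most $2\Lambda^2$ and $\delta^2$ by assumption. Apply Markov's inequality to all four.
\end{proof}

For the next three lemmas, we work on the intersection of this event with the event of Lemma~\ref{lem:stop}. Atoms are bounded by $1$, so the last bound in Lemma~\ref{lem:typical} shows that the $e_j$ are singleton-stationary at a level $\theta\lesssim\delta$. By Cauchy--Schwarz, any functions $\Theta_1,\ldots,\Theta_r$ satisfy
\begin{equation}\label{eq:single}
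\frac1r\sum_j\big|\E_x[\Theta_je_j]\big|\lesssim\delta\Big(\frac1r\sum_j\|\Theta_j\|_\A^2\Big)^{1/2}.
\end{equation}
We have $Q\lesssim1$ and $\|\mu_\perp\|\le\|\mu-cv\|$. Lemma~\ref{lem:parallel} and Cauchy--Schwarz therefore give
\begin{equation}\label{eq:basic}
\E_x\|\muh_\perp\|^2\lesssim\delta,\qquad |\ch|\le\|\muh\|\lesssim1,\qquad\|d\|^2\lesssim\err .
\end{equation}

Let $\psi_j(t)=\min\{z\in[-R,R]:f_j(z)=t\}$ for $t\in[-1,1]$. This function is nondecreasing, so $\psi_j(h_j)$ is a mixture of gates of mass at most $3R$. Put $\Delta_j=z_j-\psi_j(h_j)$. Then $e_j=f_j(z_j)-f_j(z_j-\Delta_j)$. Since $f_j$ is nondecreasing and $1$-Lipschitz,
\begin{equation}\label{eq:mono}
e_j\Delta_j\ge e_j^2 .
\end{equation}
Finally, define
\[
\phi_i=\sgn(u_i)\one\{|u_i|>2R\},\qquad\chi_i=\frac{\one\{|u_i|>2R\}}{|u_i|},\qquad q=\ip{\phi}{v},
\]
with $\chi_i=0$ when $u_i=0$. Each $\phi_i$ and $\chi_i$ is a mixture of gates of mass at most $3$ and vanishes outside $I$. On $I$,
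\begin{equation}\label{eq:q}
q\ge\|v\|_\infty\ge k^{-1/2},\qquad\sum_i\chi_iv_i^2=\frac q{\|u\|}.
\end{equation}

\begin{lemma}[Weighted error bound]\label{lem:weighted}
$\E_x[\one_I\,\ch^{\,2}\err]\lesssim\delta^{1/4}$.
\end{lemma}
\begin{proof}
For each $x$, consider the quadratic form in $w\in\real^k$
\[
\Theta_j[w]=\ip{\phi}{w}\ip{g^{(j)}}{w}+\big(\nu_j-\psi_j(h_j)\big)\sum_i\chi_iw_i^2 .
\]
It vanishes outside $I$. On $I$, identity \eqref{eq:q} gives
\[
\Theta_j[\ch v]=\ch^{\,2}q\,\frac{\Delta_j}{\|u\|}.
\]
Every term of $\Theta_j[\muh]$ is a product of at most two mixtures of gates and two coordinates of $\muh$. Hence $\|\Theta_j[\muh]\|_\A\lesssim1+\|g^{(j)}\|$. The coefficients of the form obey the same bound, and $\muh=\ch v+\muh_\perp$. So \eqref{eq:basic} gives
\[
\big|\Theta_j[\muh]-\Theta_j[\ch v]\big|\lesssim(1+\|g^{(j)}\|)\,\|\muh_\perp\| .
\]
Combining this with \eqref{eq:single}, \eqref{eq:basic} and $|e_j|\le2$,
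\begin{equation}\label{eq:weighted}
\frac1r\sum_j\E_x\Big[\one_I\,\ch^{\,2}q\,\frac{e_j\Delta_j}{\|u\|}\Big]\lesssim\delta+\E_x\|\muh_\perp\|\lesssim\delta^{1/2}.
\end{equation}
The integrand is nonnegative by \eqref{eq:mono}. If $|\Delta_j|\le\gamma\|u\|$, then $|e_j|\le\omega_j$. Otherwise $|e_j|\le e_j\Delta_j/(\gamma\|u\|)$. Thus, on $I$,
\[
e_j^2\le2|e_j|\le2\omega_j+\frac{2\sqrt k}{\gamma}\,q\,\frac{e_j\Delta_j}{\|u\|}.
\]
Multiply by $\one_I\ch^{\,2}$ and average over $j$ and $x$. By Lemma~\ref{lem:typical} and \eqref{eq:weighted}, the result is $\lesssim\gamma+\delta^{1/2}/\gamma=2\delta^{1/4}$.
\end{proof}

\begin{lemma}[Large shared part]\label{lem:large}
$\E_x[\one_I\err]\lesssim\delta^{1/8}$.
\end{lemma}
\begin{proof}
Split $I$ into $I_1=I\cap\{|\ch|\ge1/\Lambda\}$ and $I_0=I\setminus I_1$. Lemma~\ref{lem:weighted} gives $\E_x[\one_{I_1}\err]\lesssim\delta^{1/4}$. By \eqref{eq:basic} and Cauchy--Schwarz,
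\[
\E_x\big[\one_{I_1}|\ip{\phi}{d}|\big]\lesssim\delta^{1/8}.
\]
By \eqref{eq:row}, $|\E_x\ip{\phi}{d}|\lesssim\delta$. Since $\phi$ vanishes outside $I$, it follows that $\E_x[\one_{I_0}\ip{\phi}{d}]\lesssim\delta^{1/8}$.

Now $d=(c-\ch)v+(\mu-cv)-\muh_\perp$, and $c-\ch\ge1/\Lambda$ on $I_0$. So on $I_0$,
\[
\ip{\phi}{d}\ge\frac1{\Lambda\sqrt k}-\sqrt k\big(\|\mu-cv\|+\|\muh_\perp\|\big).
\]
The subtracted term has mean $\lesssim\delta^{1/2}$. Hence $\D(I_0)\lesssim\delta^{1/8}$, and the lemma follows because $\err\le4$.
\end{proof}

\begin{lemma}[Bounded shared part]\label{lem:small}
$\E_x[\one_{I^c}\err]\lesssim\delta^{1/16}$.
\end{lemma}
\begin{proof}
Let $\tilde u$ be $u$ with every coordinate clipped to $[-2R,2R]$, and put
\[
\tilde\Delta_j=\ip{g^{(j)}}{\tilde u}+\nu_j-\psi_j(h_j).
\]
Then $|\tilde\Delta_j|\le\|\tilde\Delta_j\|_\A\le6R\|g^{(j)}\|_1+4R$, and $\tilde\Delta_j=\Delta_j$ outside $I$. By \eqref{eq:mono},
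\[
\E_x[\one_{I^c}\err]\le\frac1r\sum_j\E_x[e_j\tilde\Delta_j]-\frac1r\sum_j\E_x[\one_Ie_j\tilde\Delta_j].
\]
The first sum is $\lesssim\delta$ by \eqref{eq:single}. By Cauchy--Schwarz, the second is $\lesssim(\E_x[\one_I\err])^{1/2}$ in absolute value. Apply Lemma~\ref{lem:large}.
\end{proof}

Lemmas~\ref{lem:large} and \ref{lem:small} give $\E_x\err\lesssim\delta^{1/16}$. This is at most $\epsilon/2$ if the constant $C$ in the definition of $\delta$ is large enough. The events of Lemmas~\ref{lem:stop} and \ref{lem:typical} fail with total probability at most $\delta+\epsilon/16\le\epsilon/8$, and $\err\le4$ always. Hence $\E\err\le\epsilon$. \qed

\section{Proof of Corollary~\ref{cor}}

{\bf (C1).} Take the literals, followed by $x_0$, as the shared features. Give them scales $a_i=M^{-i}$ and standard Gaussian $g^{(j)}$. Suppose that
\[
|g^{(j)}_i|>\sum_{l>i}M^{i-l}|g^{(j)}_l|\qquad\text{for all }i,j .
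\]
Then halfspace $j$ coincides, on the whole cube, with the list whose outputs are the independent uniform signs $\sgn g^{(j)}_i$. The probability of this event tends to $1$ as $M\to\infty$. Neither the algorithm nor the bound of Theorem~\ref{thr:half} depends on $M$, so the claim follows.

\medskip
{\bf (C2).} Let $N=n'+1$. List the $n'$ training points and the test point in uniformly random order as $x^1,\ldots,x^N$. Form the symmetric matrix
\[
\widehat K_{tt'}=\sin\Big(\frac\pi{2r}\sum_jh_j(x^t)h_j(x^{t'})\Big),
\]
and let $P$ be the orthogonal projector onto $k$ leading eigenvectors. Minimize $\|w\|$ over $w\in\mathrm{range}(P)$ subject to $y_tw_t\ge1$ at the training points. Predict the sign of $w$ at the test point, or predict arbitrarily if the program is infeasible.

Let $V$ be the $N\times k$ matrix with rows $v(x^t)$, and let $K=VV^T$. For a standard Gaussian $g$ and unit vectors $v,v'$, Sheppard's formula states that
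\[
\E\big[\sgn\ip{g}{v}\sgn\ip{g}{v'}\big]=\frac2\pi\arcsin\ip{v}{v'} .
\]
The average of this product over the $r$ tasks has standard deviation at most $r^{-1/2}\le\epsilon$. By Theorem~\ref{thr:half}, replacing labels by predictions changes it by at most $2\epsilon$ in expectation. Hence $\E|\widehat K_{tt'}-K_{tt'}|\le\frac\pi2\cdot3\epsilon\le5\epsilon$.

Let $P_0$ be an orthogonal projector of rank $k$ with $P_0K=K$. The choice of $P$ gives $\tr(P\widehat K)\ge\tr(P_0\widehat K)$, so
\[
\|V-PV\|_F^2=\tr\big((P_0-P)K\big)\le\tr\big((P_0-P)(K-\widehat K)\big)\le2\sum_{t,t'}|K_{tt'}-\widehat K_{tt'}| .
\]
Thus $\E\|V-PV\|_F^2\le10N^2\epsilon$.

The labels of the new task are the signs of $Vg$, where $g$ is independent of $V$ and $P$. Let $\eta=1/(2N^2)$. The vector $PVg$ has the same strict signs unless $\min_t|(Vg)_t|\le\eta$ or $\|Vg-PVg\|\ge\eta$. These events have total probability at most
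\[
N\eta+\frac{10N^2\epsilon}{\eta^2}=\frac1N .
\]
Outside them, the program with all $N$ constraints is feasible. By the optimality conditions and Carath\'eodory's theorem in the $k$-dimensional space $\mathrm{range}(P)$, its unique solution is certified by at most $k$ constraints. Deleting any other constraint leaves the solution unchanged. Given the ordered list and all its labels, the position of the test point is uniform. So the error probability is at most $k/N+1/N$.

For decision lists, take $v(x)=b_i$, where $i$ is the first rule that fires on $x$. The displayed formula for the mean product of two labels still holds, and hence so does the bound on $\E\|V-PV\|_F^2$. For a fixed output vector $g\in\{\pm1\}^k$, all entries of $Vg$ are $\pm1$, and
\[
\P\big(\|Vg-PVg\|\ge1\big)\le10kN^2\epsilon\le\frac1N .
\]
The rest of the argument is unchanged.

\medskip
{\bf (C3).} For $R\ge3L$, let $f_j(t)$ be $\tanh(t/2)/\tanh(R/2)$ clipped to $[-1,1]$, and let $\nu_j(x)=\ip{w^{(j)}}{x}$. This model has width $R$, and $|f_j(t)-\tanh(t/2)|\le2e^{-R}$ for all $t$. We can choose $R=O(L+\log(2k\Lambda/\epsilon))$ so that
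\[
2e^{-R}\le\delta=(2k\Lambda R/\epsilon)^{-C}.
\]
Theorem~\ref{thr:dirty} then applies. The estimates $(1+h_j)/2$ of the label probabilities have mean squared error at most $(2\epsilon+2\delta^2)/4\le\epsilon$. \qed

\end{document}
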